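# Narrow Majorities and the Cost of Degeneracy Testing

Claude

*Autonomous unpublished manuscript*

**Abstract.** Given $n$ vectors in $d$ dimensions, we study the borderline cases of the densest hemisphere problem and obtain the following results:

(i) Under the Strong Exponential Time Hypothesis (SETH), for every $\varepsilon>0$ and every sufficiently large fixed $d$, no $O(n^{(1-\varepsilon)d})$ algorithm decides whether $d$ vectors, one from each of $d$ given classes, are linearly dependent. The same bound holds for testing the degeneracy of a linear program with $d$ equations. It also holds for finding a densest hemisphere that is promised to outnumber its opposite by at most $d+1$ points.

(ii) In any dimension, a densest open hemisphere that outnumbers its opposite by $\mu\ge1$ points can be found in $O(d\,n^{\mu}\log n)$ operations. Under SETH the exponent is optimal up to a factor $1+o(1)$ as $\mu\to\infty$.

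(iii) The most equal partition into two open hemispheres, left open by Johnson and Preparata, can be found in $O(dn+n\log n)$ operations if the vectors lie on distinct rays. It is NP-hard if two may share a ray.

## 1. Introduction

Let $K$ be a multiset of $n$ nonzero vectors in $\mathbb Q^d$, regarded as the preferences of $n$ voters. A position $x\in\mathbb R^d$ is *generic* if $x\cdot P\ne0$ for all $P\in K$. Put
$$F_K(x)=\sum_{P\in K}\operatorname{sgn}(x\cdot P),\qquad \mu(K)=\max\{F_K(x): x\text{ generic}\}.$$
We call $\mu(K)$ the *margin* of $K$. A small displacement makes any position generic without losing a supporter, so a densest open hemisphere contains $(n+\mu(K))/2$ points.

Johnson and Preparata [1] proved that finding this hemisphere is NP-hard, and solved the problem in $O(n^{d-1}\log n)$ operations for fixed $d\ge2$. Their algorithm essentially tries all tuples of points that can determine a boundary. The question considered here is whether such a search remains necessary when the answer turns on a single coincidence among $d$ points. Three problems of this kind arise.

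**NARROW MAJORITY:** Given $K\subset\mathbb Z^d$ with the promise $\mu(K)\le d+1$, is $\mu(K)=d+1$?

**SHORT OBSTRUCTION:** Given $K\subset\mathbb Z^d$, is there a subset of at most $d$ points that lies in no open hemisphere?

**COLORED DEGENERACY:** Given $K_0,\dots,K_{d-1}\subset\mathbb Z^d$ with $n$ points in all, can one choose a point from each class so that the chosen points are linearly dependent?

In the second problem, Carathéodory's theorem supplies an obstruction of at most $d+1$ points whenever $K$ lies in no open hemisphere. In the third, dependence means that the chosen points lie on the boundary of one hemisphere. Each problem can be solved in $O(n^d)$ operations.

Earlier lower bounds for such questions are of three kinds. Erickson and Seidel [2] gave optimal bounds for degeneracy testing by algorithms restricted to sidedness queries. For unrestricted algorithms there are reductions from $k$-SUM with $k=d+O(1)$, for degeneracy [3], short obstructions [4], and halfspace discrepancy [5]. They give exponent $\Omega(d)$ under the Exponential Time Hypothesis [6], but cannot give more than $d/2+O(1)$, because $k$-SUM can be solved by meeting in the middle. Finally, Munteanu, Omlor and Phillips [5] obtain the full exponent for halfspace discrepancy by assuming that (uncolored) degeneracy testing requires it.

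We derive the full leading coefficient from satisfiability. Recall that SETH [7] asserts that for every $\varepsilon>0$ there is a $k$ for which $k$-SAT on $m$ variables has no $O(2^{(1-\varepsilon)m})$ algorithm.

**Theorem 1.** *Assume SETH. For every $\varepsilon>0$ there is a $d_0$ such that, for every fixed $d\ge d_0$, none of NARROW MAJORITY, SHORT OBSTRUCTION and COLORED DEGENERACY can be solved in time $O(n^{(1-\varepsilon)d})$. This holds for coordinates of absolute value at most $n^d$. For COLORED DEGENERACY it holds even if each class lies in a two-dimensional subspace.*

If those $d$ subspaces share a line, the last problem becomes a form of $d$-SUM and has exponent at most about $d/2$. The theorem shows that, under SETH, no comparable saving is possible for arbitrary subspaces.

**Corollary 2.** *Assume SETH. For every $\varepsilon>0$ and every sufficiently large fixed $d$, neither of the following can be decided in time $O(n^{(1-\varepsilon)d})$, even for integer data of $O_d(\log n)$ bits:*

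*(a) whether a system $A\lambda=v$, $\lambda\ge0$, with $d$ equations and $n$ variables has a solution with fewer than $d$ nonzero entries;*

*(b) whether a multilinear polynomial in $d$ variables, given as part of the input, has a zero in a given product of $d$ sets of at most $n$ integers.*

Part (a) is the degeneracy problem of linear programming, shown NP-complete in [8]. Part (b) is algebraic degeneracy testing, for which Cardinal and Sharir [9] obtain exponent $d-2+o(1)$.

Section 2 gives the reduction, and Section 3 proves the encoding lemma on which it rests. Section 4 gives an algorithm whose exponent is the margin. Section 5 answers the closing question of [1]. Lower bounds refer to the standard word RAM, and extend to randomized algorithms under randomized SETH. Upper bounds count arithmetic operations, as in [1].

Several ideas are borrowed. Williams [10] and Chen [11] packed Boolean vectors into a few integers by Chinese remaindering and then enumerated the possible inner products. Saha, Xu and Ye [12] reduced the dimension needed for the resulting quadratic lower bounds to any constructible superconstant function. Our encoding lemma belongs to this line of work and uses number field codes [13]. Rubinstein [14] used their function field counterparts to remove a similar overhead. The representation of a sum over paths by a determinant is Valiant's [15]. What we add is a reduction in which all but a bounded number of the rows of one determinant carry independent parts of the truth assignment.

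## 2. Hardness of the DEGENERACY and HEMISPHERE problems

We first state the encoding lemma. Fix integers $L,U\ge2$. An *expression* is a formal sum of at most $U$ products, each of between $1$ and $L$ vectors from $\{0,1\}^T$. Its *tally* is the vector in $\{0,\dots,U\}^T$ obtained by evaluating it coordinate by coordinate.

A *code* assigns a positive integer $\langle a\rangle$ to every $a\in\{0,1\}^T$. The *value* of an expression is the integer obtained by replacing each vector with its code. The code is *faithful* if expressions of equal value have equal tallies.

**Lemma 2.1.** *For each $L$ there is a constant $c_L$ with the following property. For fixed $U$ and all large $T$, a faithful code with $\langle a\rangle\le U^{c_LT}$ can be constructed in time $2^{o(T)}$. Thereafter one can compute $\langle a\rangle$ from $a$, and the tally of an expression from its value, in time polynomial in $T$.*

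The length of the code is linear in $T$. This is what allows the dimension to stay fixed.

Fix $\varepsilon\in(0,1)$. Apply the sparsification lemma [7], and then branch on the few variables with many occurrences. It follows from SETH that there are $k,\Delta$ for which the following problem has no $O(2^{(1-\varepsilon/2)m})$ algorithm.

**BOUNDED SAT:** Given a CNF formula on $m$ variables, with at most $k$ literals per clause and at most $\Delta$ occurrences per variable, is it satisfiable?

We may assume that every variable occurs, that no clause is empty, and that no clause mentions a variable twice. Put $h=k\Delta$ and $q=d-1$, where $d$ is large in terms of $k,\Delta,\varepsilon$. Throughout, $m$ is large in terms of $d$.

**Blocks and positions.** Color the variables greedily with $h$ colors so that the variables of each clause have different colors. Let $b=\lceil m/(q-h)\rceil$. Cut each color class into blocks of $b$ variables and at most one smaller block. This gives at most $m/b+h\le q$ blocks. Add empty blocks of the last color to make exactly $q$, and number the blocks in order of color. Write $i\prec j$ if block $i$ has a strictly smaller color than block $j$. The blocks met by a clause form a chain $i_1\prec\dots\prec i_r$.

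Each block meets at most $\Delta b$ clauses. With $T=k\Delta b$, we can therefore greedily give every clause a *position* in $\{1,\dots,T\}$ so that clauses meeting a common block have different positions. Define vectors in $\{0,1\}^T$ by marking the positions of the following clauses:

- for $u_i$, those whose chain begins at $i$;
- for $v_i$, those whose chain ends at $i$;
- for $g_{ij}$, where $i\prec j$, those in whose chain $j$ directly follows $i$;
- for $f_i(a)$, where $a$ is an assignment to block $i$, those having a literal in block $i$ that $a$ makes false.

Take the code of Lemma 2.1 with $L=2h+1$ and $U=(q+1)^h$, which bounds the number of chains. Let $S_i$ be the set of all integers $\langle f_i(a)\rangle$. Define
$$\Phi(t_1,\dots,t_q)=\sum_{r\ge1}\ \sum_{i_1\prec\dots\prec i_r}\langle u_{i_1}\rangle\,t_{i_1}\,\langle g_{i_1i_2}\rangle\,t_{i_2}\cdots\langle g_{i_{r-1}i_r}\rangle\,t_{i_r}\,\langle v_{i_r}\rangle .$$
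This polynomial is multilinear and has positive coefficients. For a suitable integer $c=c(k,\Delta)$, the number $Z=d^{\,cb}$ bounds all code values and all values of $\Phi$ on $S=S_1\times\dots\times S_q$.

Call $z\in\{1,\dots,Z\}$ *accepting* if the decoder of Lemma 2.1 returns the zero vector on input $z$. Call $z$ *attained* if $\Phi(t)=z$ for some $t\in S$.

**Claim 1.** *The formula is satisfiable if and only if some accepting $z$ is attained.*

Let $t_i=\langle f_i(a_i)\rangle$. Then $\Phi(t)$ is the value of the expression
$$\sum u_{i_1}f_{i_1}(a_{i_1})\,g_{i_1i_2}\cdots f_{i_r}(a_{i_r})\,v_{i_r}.$$
Consider one product at one position. Each block meets at most one clause with that position. Hence all the factors $u,g,v$ equal $1$ there exactly when $i_1,\dots,i_r$ is the entire chain of one such clause. In that case all the factors $f$ equal $1$ exactly when the clause is false. The tally thus counts the false clauses at each position, and it vanishes precisely for satisfying assignments. ∎

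**The vectors.** Use coordinates $x_0,x_1,\dots,x_q$ in $\mathbb R^d$, and identify a vector $P$ with the linear form $x\mapsto x\cdot P$. Put
$$\ell_i(x)=\langle v_i\rangle x_0+\sum_{j\succ i}\langle g_{ij}\rangle x_j\quad(1\le i\le q),\qquad \ell_0(x)=\sum_{i=1}^q\langle u_i\rangle x_i .$$
For a given $z\in\{1,\dots,Z\}$ the classes are
$$K_0=\{zx_0-\ell_0\},\qquad K_i=\{x_i-t\,\ell_i: t\in S_i\}\quad(1\le i\le q).$$
Each lies in a two-dimensional subspace.

For any real $t=(t_1,\dots,t_q)$, the equations $x_i=t_i\ell_i(x)$ determine $x_q,x_{q-1},\dots,x_1$ in turn from $x_0$. Their solutions therefore form a line. Let $x(t)$ be its point with $x_0=1$. Repeated substitution gives
$$\ell_0(x(t))=\Phi(t).\tag{1}$$

**Claim 2.** *The classes have a linearly dependent transversal if and only if $z$ is attained.*

A transversal is dependent exactly when its $d$ forms have a common nonzero root. The forms from $K_1,\dots,K_q$ vanish simultaneously just on the line through $x(t)$. By (1), the form in $K_0$ takes the value $z-\Phi(t)$ at $x(t)$. ∎

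**Claim 3.** *The union of the classes has a subset of at most $d$ points lying in no open hemisphere if and only if $z$ is attained.*

By Gordan's theorem, a set lies in no open hemisphere exactly when it supports a nontrivial linear relation with nonnegative coefficients. In such a relation, let $\lambda_0$ be the coefficient of the point of $K_0$, and let $\lambda_{i,t}$ be that of $x_i-t\ell_i$. The coordinate $x_j$ gives
$$\sum_t\lambda_{j,t}=\lambda_0\langle u_j\rangle+\sum_{i\prec j}\langle g_{ij}\rangle\sum_t t\,\lambda_{i,t}\qquad(1\le j\le q).\tag{2}$$
If $\lambda_0=0$, induction on $j$ makes every coefficient zero. Thus $\lambda_0>0$. Since code values are positive, (2) then shows that every class is used. A relation on at most $d$ points is therefore supported on a transversal, and Claim 2 applies.

Conversely, let $\Phi(t)=z$. Put $\lambda_0=1$, and use (2) to define positive coefficients on the transversal given by $t$. The resulting combination is a multiple of $x_0$. It vanishes at $x(t)$, so it is zero. ∎

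For NARROW MAJORITY we replace each equation by a pair of nearly opposite voters. Let $\eta=1/(4qZ)$. For $1\le i\le q$, list the numbers $t\pm\eta$ with $t\in S_i$, together with $Z+1$, in increasing order as $\theta_1<\dots<\theta_{2|S_i|+1}$. Set
$$M_i=\{(-1)^{j-1}(x_i-\theta_j\ell_i):1\le j\le 2|S_i|+1\},$$
$$M_0=\{\ell_0-(z-\tfrac12)x_0,\ \ (z+\tfrac12)x_0-\ell_0\},$$
and $M=M_0\cup\dots\cup M_q$. Multiplication by $4qZ$ makes these vectors integral.

**Claim 4.** *We have $\mu(M)\le d+1$, and no two points of $M$ are proportional.*

For generic $x$ and $i\ge1$, the signs of $x_i-\theta_j\ell_i(x)$ form a monotone sequence of odd length. Their alternating sum $F_{M_i}(x)$ is therefore $\pm1$. Also $F_{M_0}\le2$, so $\mu(M)\le q+2=d+1$.

Among $x_1,\dots,x_q$, the first variable occurring in a form of $M_i$ is $x_i$. Different thresholds give nonproportional forms within $M_i$. The two forms of $M_0$ are not proportional to each other. Each has nonzero coefficients of a single sign on all of $x_1,\dots,x_q$, which is true of no other form. ∎

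**Claim 5.** *We have $\mu(M)=d+1$ if and only if $z$ is attained.*

When $\ell_i(x)>0$, the sum $F_{M_i}(x)$ is $+1$ exactly if $x_i/\ell_i(x)$ is within $\eta$ of an element of $S_i$ or exceeds $Z+1$. Hence, if $\Phi(t)=z$ with $t\in S$, the generic point $x(t)$ has $F_M=q+2$.

Now let $x$ be generic with $F_M(x)=q+2$. Then $F_{M_i}(x)=1$ for all $i\ge1$, and both forms of $M_0$ are positive. Their sum is $x_0$, so we may scale to $x_0=1$, and then $|\ell_0(x)-z|<\frac12$.

Proceed through $i=q,q-1,\dots,1$. If all later coordinates are positive, then $\ell_i(x)\ge1$. The ratio $t_i'=x_i/\ell_i(x)$ is then of one of the two kinds just described, and in particular $x_i>0$. No ratio can exceed $Z+1$, since that would give $\ell_0(x)\ge x_i>Z+1$. Thus $x=x(t')$, and there is a $t\in S$ with $|t_i'-t_i|<\eta\le\eta t_i$ for all $i$. Since $\Phi$ is multilinear with positive coefficients,
$$|\Phi(t')-\Phi(t)|\le\big((1+\eta)^q-1\big)Z\le2q\eta Z=\tfrac12 .$$
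By (1), the integers $\Phi(t)$ and $z$ differ by less than $1$, so they are equal. ∎

*Proof of Theorem 1.* Every instance above has $n\le3d\,2^b$ points. The vector $f_i(a)$ determines $a$, and a faithful code is injective. Since some block has at least $m/q$ variables, we also have $n\ge2^{m/q}\ge2^{b/2}$. All coordinates have absolute value at most $Z^4\le n^{8c\log_2d}$, which is at most $n^d$ for large $d$.

Suppose one of the three problems has an $O(n^{(1-\varepsilon)d})$ algorithm in dimension $d$. Construct the code, and run the algorithm once for each accepting $z$. By the claims, this decides the formula. The time is at most
$$2^{\,b\,((1-\varepsilon)d+c\log_2d+1)+o(m)},\qquad\text{where }b=\Big\lceil\frac m{d-1-h}\Big\rceil .$$
The constants $c$ and $h$ do not depend on $d$. For all sufficiently large $d$ the time is therefore $O(2^{(1-\varepsilon/2)m})$, a contradiction. ∎

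*Proof of Corollary 2.* For (a), take the points of $K_1,\dots,K_q$ as the columns of $A$, and let $-v$ be the point of $K_0$. By the proof of Claim 3, a solution with fewer than $d$ nonzero entries exists exactly when $z$ is attained. For (b), use $\Phi-z$ on $S$, adding a dummy variable. The running time is estimated as before. ∎

## 3. Packing Boolean vectors into short integers

We now prove Lemma 2.1. Two published results are needed.

**Fact A** (Golod–Shafarevich towers with prescribed splitting; see [16]). *There is a constant $\delta\ge1$ such that, for every power of two $\tau\ge2$, there is a totally real number field of degree $\tau$ and discriminant at most $\delta^\tau$ in which the prime $2$ splits completely.*

To obtain these fields, let $D\equiv1\pmod8$ be a product of sufficiently many distinct primes. Consider the maximal unramified pro-$2$ extension of $\mathbb Q(\sqrt D)$ in which the real places and the two places above $2$ split completely. It is infinite by the Golod–Shafarevich criterion. Its finite subextensions have the required properties with $\delta=\sqrt D$.

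**Fact B** (Banaszczyk [17]). *The covering radius of a full-rank lattice in $\mathbb R^\tau$, multiplied by the length of a shortest nonzero vector of its dual, is at most $\tau/2$.*

**Lemma 3.1.** *Let $\gamma$ be the least integer with $2^\gamma>2U(3LU^3\delta^2)^{L/2}$. For every power of two $\tau\ge2$ there is a faithful code on $\{0,1\}^\tau$ with values at most $2^{\gamma\tau}$.*

*Proof.* Let $\mathcal O$ be the ring of integers of the field in Fact A. Regard it as a lattice in $\mathbb R^\tau$ through the real embeddings $\sigma$. The dual lattice is the inverse different, whose nonzero elements have field norm at least $\delta^{-\tau}$ in absolute value. By the inequality of arithmetic and geometric means, they have length at least $\sqrt\tau/\delta$. Fact B then bounds the covering radius of $\mathcal O$ by $\delta\sqrt\tau/2$.

Let $Q$ be the power of two with $U<Q\le2U$. Since $2$ splits completely, there is a ring isomorphism
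$$\mathcal O/Q\mathcal O\cong(\mathbb Z/Q\mathbb Z)^\tau .$$
For each $a\in\{0,1\}^\tau$, choose a shortest $\alpha_a\in\mathcal O$ in the corresponding residue class. The covering bound gives
$$\frac1\tau\sum_\sigma\sigma(\alpha_a)^2\le(Q\delta/2)^2\le U^2\delta^2.\tag{3}$$
Fix a prime ideal $\mathfrak p$ above $2$, so that $\mathcal O/\mathfrak p^{\gamma\tau}\cong\mathbb Z/2^{\gamma\tau}\mathbb Z$. Let $\langle a\rangle$ be the integer in $\{1,\dots,2^{\gamma\tau}\}$ congruent to $\alpha_a$ modulo $\mathfrak p^{\gamma\tau}$.

Suppose two expressions have the same value. Evaluate both in $\mathcal O$, with $\alpha_a$ in place of $a$, and let $\beta$ be the difference. Then $\beta\in\mathfrak p^{\gamma\tau}$, so its norm $N(\beta)$ is divisible by $2^{\gamma\tau}$.

Let $H_\sigma=1+\sum_a\sigma(\alpha_a)^2$, where the sum is over the at most $2LU$ vectors occurring in the two expressions. Then $|\sigma(\beta)|\le2UH_\sigma^{L/2}$. By (3), the mean of the $H_\sigma$ is at most $3LU^3\delta^2$. Hence
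$$|N(\beta)|\le(2U)^\tau\Big(\prod_\sigma H_\sigma\Big)^{L/2}\le\Big(2U(3LU^3\delta^2)^{L/2}\Big)^\tau<2^{\gamma\tau}.$$
It follows that $\beta=0$. Reducing modulo $Q\mathcal O$ shows that the two tallies agree modulo $Q$. Their entries lie between $0$ and $U<Q$, so they are equal. ∎

Only the existence of this code is used. The reduction never computes in a number field.

*Proof of Lemma 2.1.* Let $\tau$ be the power of two with $\frac14\log_2T<\tau\le\frac12\log_2T$. There are $2^{\gamma\tau2^\tau}=2^{o(T)}$ maps from $\{0,1\}^\tau$ to $\{1,\dots,2^{\gamma\tau}\}$. For fixed $L$ and $U$, the number of expressions over $\{0,1\}^\tau$ is polynomial in $T$. We can therefore test all the maps and, by Lemma 3.1, find a faithful one. Call it the inner code, and tabulate the tally belonging to each of its expression values. These values are at most $W=U2^{\gamma L\tau}$.

Pad each $a\in\{0,1\}^T$ with zeros and cut it into $R=\lceil T/\tau\rceil$ pieces of length $\tau$. Let $\pi_1,\dots,\pi_R$ be the first $R$ primes above $W$. Define $\langle a\rangle$ to be the integer in $\{1,\dots,\prod_j\pi_j\}$ that is congruent modulo each $\pi_j$ to the inner code of the $j$-th piece.

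The residue modulo $\pi_j$ of the value of an expression is exactly the inner value of that expression on the $j$-th pieces, since $W<\pi_j$. The table thus recovers the tally piece by piece. If some residue is missing from the table, the decoder reports failure. All these computations take time polynomial in $T$.

Finally, $\pi_j\le(W+R)^2$ and $R\le T<2^{4\tau}$, so $\log\pi_j=O(\gamma L\tau)$. Since $R\tau\le2T$ and $\gamma=O_L(\log U)$, we obtain $\log\prod_j\pi_j=O_L(T\log U)$. ∎

## 4. An algorithm for hemispheres of small margin

The algorithms of [1] project the input onto the hyperplane orthogonal to each point in turn. We show that if opposite points are cancelled after every projection, the margin bounds the depth of this recursion.

Allow positive integer weights $w(P)$. To *reduce* a weighted set, replace the points on each line through the origin by one point carrying their net weight, directed so that this weight is positive. Discard the line if the net weight is zero. This leaves $F_K$ unchanged. It also preserves the margin, since $F_K$ is constant near any point generic for the reduced set. Reduction takes $O(dn\log n)$ operations by normalizing and sorting.

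For reduced $K$ and $P\in K$, let $K/P$ be the reduction of the orthogonal projection of $K\setminus\{P\}$ onto $P^\perp$. The empty set has margin $0$.

**Lemma 4.1.** *If $K$ is reduced and nonempty, then*
$$\mu(K)=\max_{P\in K}\big(w(P)+\mu(K/P)\big).$$
*If, moreover, $K$ has rank at least $3$, then $\mu(K)\ge2$.*

*Proof.* Choose $y\in P^\perp$ optimal for $K/P$ and orthogonal to no other point of $K$. For small $\alpha>0$, the position $y+\alpha P$ is generic and has $F_K=w(P)+\mu(K/P)$.

Conversely, take an optimal open cell of the arrangement of the hyperplanes $P^\perp$, and a point $y$ in the relative interior of one of its facets. This point lies on exactly one hyperplane $P^\perp$. The cell is on the positive side, since otherwise crossing the facet would increase $F_K$. Thus $\mu(K)=w(P)+F_{K/P}(y)$, which proves the formula. Margins are nonnegative because $F_K$ is odd, so every nonempty reduced set has margin at least $1$.

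If the rank is at least $3$, the Sylvester–Gallai theorem gives a two-dimensional subspace containing exactly two points $P,P'$ of $K$. Nothing cancels the projection of $P'$ in $K/P$. Hence $K/P$ is nonempty, and $\mu(K)\ge2$. ∎

**Theorem 3.** *In any dimension $d$, a densest open hemisphere can be found in $O(d\,n^{\max(\mu,1)}\log n)$ operations, where $\mu=\mu(K)$ need not be known in advance.*

*Proof.* Reduce $K$. If its rank is at most $2$, use the planar sweep of [1]. Otherwise solve each $K/P$ recursively and apply Lemma 4.1.

A subproblem at depth $j$ has margin at most $\mu-j$, and it branches only if its margin is at least $2$. For $\mu\ge1$ the depth is therefore at most $\mu-1$, and there are $O(n^{\mu-1})$ subproblems. For $\mu=0$ the reduced set is empty.

Each subproblem costs $O(dn\log n)$ operations. This includes making its solution generic for the points discarded in its reduction. For that purpose add a small multiple of $(1,N,\dots,N^{d-1})$ with $N$ large. Suitable values of $N$ and of all the small multipliers can be computed in $O(dn)$ operations. ∎

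The instances of Claim 4 have margin at most $d+1$. By Theorem 1, under SETH the exponent $\mu$ cannot be replaced by $(1-\varepsilon)\mu+O(1)$, even at the price of a factor depending arbitrarily on $d$ and $\mu$.

## 5. The most equal partition

Johnson and Preparata end their paper by asking about the hemispheres that divide $K$ as evenly as possible. We require every point to belong to one of the two open hemispheres.

**EQUAL PARTITION:** Find a generic $x$ that minimizes $|F_K(x)|$.

For fixed $d\ge3$, one can inspect all cells of the arrangement in $O(n^{d-1})$ operations [18]. Whether a search is needed depends on a distinction already made in [1]: points of a sphere lie on distinct rays, while vectors need not.

**Theorem 4.** *(a) If no two points of $K\subset\mathbb Z^d$ lie on the same ray, a generic $x$ with $|F_K(x)|\le1$ can be found in $O(dn+n\log n)$ operations. Such an $x$ is optimal.*

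*(b) If each ray may contain two points, deciding whether $F_K(x)=0$ for some generic $x$ is NP-complete. Under SETH, for every $\varepsilon>0$ and every sufficiently large fixed $d$, this cannot be decided in time $O(n^{(1-\varepsilon)d})$.*

*Proof.* (a) Let $B$ bound the absolute values of the coordinates, and put $N=2B^2+1$. Let $u=(N^i)_{0\le i<d}$ and $v=(N^{di})_{0\le i<d}$. For $P,P'\in K$,
$$(u\cdot P)(v\cdot P')-(u\cdot P')(v\cdot P)=\sum_{i,j}(P_iP'_j-P'_iP_j)N^{i+dj}.$$
The exponents are distinct and the coefficients have absolute value less than $N$. The sum therefore vanishes only if $P$ and $P'$ are proportional. Similarly $u\cdot P\ne0$.

Follow the combinations $x=su+s'v$ as $(s,s')$ makes a half turn from $(1,0)$ to $(-1,0)$. Each sign change involves one point or one opposite pair, so $F_K$ changes by $0$ or $\pm2$. Since $F_K(-u)=-F_K(u)$, some value has absolute value at most $1$. Sorting the sign changes finds it. It is optimal because $F_K\equiv n\pmod2$.

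(b) For membership in NP, guess the signs and check them by linear programming.

For hardness, let $K\subset\mathbb Z^d$, with $d\ge2$, have distinct rays. Let $1\le r\le n$ with $r\equiv n\pmod2$. Deciding whether $\mu(K)\ge r$ is NP-hard by [1, Section 2]. A path from an optimal $x$ to $-x$ that crosses one hyperplane at a time changes $F_K$ in steps of $0$ or $\pm2$. Thus $\mu(K)\ge r$ if and only if $F_K$ takes the value $r$ at a generic point.

Introduce two new coordinates $y_1,y_2$. Let $K'$ consist of two copies of each point of $K$, one copy each of the forms $y_1$ and $y_2$, and two copies of $y_1+jy_2$ for $1\le j<r$. At a generic point with $y_1y_2<0$,
$$F_{K'}\equiv2n+2(r-1)\equiv2\pmod4.$$
At a generic point with $y_1y_2>0$,
$$F_{K'}=2F_K(x)+2r\operatorname{sgn}y_1 .$$
Hence $K'$ can be split equally if and only if $\mu(K)\ge r$.

For the last assertion, apply this construction to the sets $M$ of Section 2 with $r=d+1$. Their rays are distinct by Claim 4, and $|M|\equiv q\equiv d+1\pmod2$. The dimension grows by $2$ and the size by a constant factor. ∎

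## 6. Closing remarks

Under SETH, the exponents of colored degeneracy testing and of degeneracy testing for linear programs are $(1-o(1))d$. The exponent of the densest open hemisphere problem, measured by its margin, is $(1-o(1))\mu$.

These statements are asymptotic. The enumeration of $z$ costs $O(\log d)$ in the exponent, with a constant that depends on the clause width and the occurrence bound. We therefore obtain neither the exact exponent nor a useful bound in a specified small dimension.

Nor have we proved the affine degeneracy conjecture assumed in [5], which concerns an uncolored point set. Our classes have rank at most two, so their union is degenerate for trivial reasons, and perturbing them destroys the coincidence that encodes a solution. We leave open whether SETH also forces exponent $(1-o(1))d$ for deciding that $n$ uncolored vectors are in general position.

## References

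1. D. S. Johnson and F. P. Preparata, The densest hemisphere problem, *Theoret. Comput. Sci.* 6 (1978).
2. J. Erickson and R. Seidel, Better lower bounds on detecting affine and spherical degeneracies, *Discrete Comput. Geom.* 13 (1995).
3. J. Erickson, New lower bounds for convex hull problems in odd dimensions, *SIAM J. Comput.* 28 (1999).
4. C. Knauer, H. R. Tiwary and D. Werner, On the computational complexity of ham-sandwich cuts, Helly sets, and related problems, *STACS* 2011.
5. A. Munteanu, S. Omlor and J. M. Phillips, Hardness of high-dimensional linear classification, arXiv:2603.19061 (2026).
6. M. Pătraşcu and R. Williams, On the possibility of faster SAT algorithms, *SODA* 2010.
7. R. Impagliazzo and R. Paturi, On the complexity of $k$-SAT, *J. Comput. System Sci.* 62 (2001); R. Impagliazzo, R. Paturi and F. Zane, Which problems have strongly exponential complexity?, *ibid.* 63 (2001).
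8. R. Chandrasekaran, S. N. Kabadi and K. G. Murty, Some NP-complete problems in linear programming, *Oper. Res. Lett.* 1 (1982).
9. J. Cardinal and M. Sharir, Improved algebraic degeneracy testing, *SoCG* 2023.
10. R. Williams, On the difference between closest, furthest, and orthogonal pairs, *SODA* 2018.
11. L. Chen, On the hardness of approximate and exact (bichromatic) maximum inner product, *Theory Comput.* 16 (2020).
12. B. Saha, Y. Xu and C. Ye, Furthest pair requires quadratic time in superconstant dimension under SETH, arXiv:2606.25887 (2026).
13. H. W. Lenstra, Codes from algebraic number fields, in *Mathematics and Computer Science II* (1986); V. Guruswami, Constructions of codes from number fields, *IEEE Trans. Inform. Theory* 49 (2003).
14. A. Rubinstein, Hardness of approximate nearest neighbor search, *STOC* 2018.
15. L. G. Valiant, Completeness classes in algebra, *STOC* 1979.
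16. E. S. Golod and I. R. Shafarevich, On the class field tower, *Izv. Akad. Nauk SSSR Ser. Mat.* 28 (1964); M. A. Tsfasman and S. G. Vlăduţ, Infinite global fields and the generalized Brauer–Siegel theorem, *Moscow Math. J.* 2 (2002).
17. W. Banaszczyk, New bounds in some transference theorems in the geometry of numbers, *Math. Ann.* 296 (1993).
18. H. Edelsbrunner, J. O'Rourke and R. Seidel, Constructing arrangements of lines and hyperplanes with applications, *SIAM J. Comput.* 15 (1986).
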